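\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Reversibility and the spectrum of busy periods in fluid queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the busy period of a fluid queue driven by a reversible Markov process has a density which is a signed mixture of exponentials, with a universal bound on the mixing density. The state space may be any Polish space and the net rate any integrable function; the initial phase needs a square integrable density with respect to the upward flux. For irreducible finite chains, this property for all stable rates characterizes reversibility. So does complete monotonicity of a weighted density of the busy periods that end in the phase which preceded them. We also show that in the Anick-Mitra-Sondhi model the busy period need not be DFR when the capacity exceeds the peak rate, and that the overflow time need not be IFR.
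\end{abstract}

\section{Introduction}

A fluid queue is a buffer whose content changes continuously, at a speed prescribed by a random environment. Transforms of its busy periods and first passage times can often be computed, but they say little about the shape of these distributions. We study this shape in two models.

In the {\it on-off} fluid queue, $N$ independent sources alternate between independent silence and activity periods. Source $i$ sends fluid at peak rate $r_i$ while it is active, and the buffer has output capacity $c$. Identical sources with exponential periods give the Anick-Mitra-Sondhi model \cite{AMS}.

In the {\it Markov fluid queue}, the environment $J(t)$ is a right-continuous Markov process on a Polish space $\I$ with stationary distribution $p$, and the net rate is a function $r\in L^1(p)$. The buffer content $Q(t)$ is the reflection at zero of
$$X(t)=\int_0^t r(J(u))\,du .$$
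We call a phase {\it filling} if its rate is positive and {\it draining} if its rate is negative. The queue is {\it stable} if $\int r\,dp<0$. A busy period started in a filling phase has length
$$B=\inf\{t>0: X(t)\le 0\}.$$
The environment is {\it reversible} if its transition operators $P_t$ are self-adjoint in $L^2(p)$.

We say that a function $b$ on $(0,\infty)$ has {\it real spectrum} if
$$b(t)=\int_{[0,\infty)}e^{-st}\,m(ds)$$
for a locally finite signed measure $m$, the integral being absolutely convergent. If $m\ge0$, then $b$ is completely monotone. A distribution with a completely monotone density has a log-convex tail, that is, a decreasing failure rate (DFR). A log-concave tail means an increasing failure rate (IFR).

Palmowski \cite{Palmowski} proved that the busy periods of the on-off queue have completely monotone densities if the silences are exponential, the activity densities are completely monotone and $r_i\ge c$ for all $i$. The proof iterates an equation of Boxma and Dumas \cite{BD}. It depends on the sources being independent and on the buffer draining only when all of them are silent. Thus it does not reach the usual multiplexer, where several sources are needed to fill the buffer.

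Our goal is to find which property of the environment is responsible for this result, and what it implies for arbitrary rates. The property is reversibility. Keilson's spectral theory of reversible chains \cite{KeilsonBook} does not show this, because the pair $(Q,J)$ is not reversible: running time backwards changes the sign of every rate.

Firstly, in Theorem \ref{thm1}, we prove that in every reversible environment the busy period has real spectrum, provided that the initial phase has a square integrable density with respect to $r^+dp$. The bound on the mixing density does not involve the dynamics of $J$. This covers on-off queues with arbitrary peak rates whose periods have bounded completely monotone densities and finite means, heavy-tailed ones included.

Next, in Theorem \ref{thm2}, we prove the converse for irreducible finite chains: real spectrum for all stable rates forces reversibility. We also identify the quantity which remains completely monotone when there are several draining phases. It is a weighted density of the busy periods that end in the phase which preceded them. With one draining phase, these are all the busy periods.

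We then return to on-off sources. In the Anick-Mitra-Sondhi model we compute that density explicitly. We show that the full busy period is not DFR in light traffic if the ratio of capacity to peak rate is a non-integer in $(1,N)$, so signed mixtures cannot be avoided in Theorem \ref{thm1}. For exponential silences and $r_i>c$ we weaken the assumption of \cite{Palmowski} and show that multiplexing acts on spectra by free convolution. Finally, we give a counterexample to the IFR property of the overflow time stated in \cite[Thm. 2]{Palmowski}.

We start from the matrix Wiener-Hopf factorization \cite{BRW,Rogers} and continue it to complex killing rates by an inertia argument of the type used in \cite{OS}. The converse combines cyclic shifts, as in \cite{Spitzer}, with ideas from the theory of hyperbolic and stable polynomials \cite{Garding,Branden}.

Transforms of busy periods for finite environments are given in \cite{Asmussen,BOT}, and additive functionals of one-dimensional processes are studied in \cite{BBT}. It is classical that reversibility gives real exponents in the {\it level} variable of the stationary distribution \cite{SE}; our results concern the time variable. Complete monotonicity in time was proved by Keilson \cite{Keilson78} for the $M|G|1$ busy period with completely monotone service density, and by Kwa\'snicki \cite{Kwasnicki} for ladder times of L\'evy processes with completely monotone jumps. The mixing density in \eqref{eq:beta} below is, up to a change of variables, that of Hein\"avaara's tracial joint spectral measure \cite{Heinavaara}, which refines Stahl's theorem \cite{Stahl}. In view of Lemma \ref{lem3}, formula \eqref{eq:beta} is a probabilistic counterpart of his result, although we do not use that result.

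\section{Main results}

\subsection{Busy period}

Let $p_\pm(di)=r^\pm(i)\,p(di)$ be the upward and downward fluxes, and let $\|\cdot\|_\pm$ be the norms of $L^2(p_\pm)$. Put $\Omega=\mathbb{C}\setminus(-\infty,0]$. Our first theorem does not assume stability, so $B$ may be infinite.

\begin{Theorem}\label{thm1}
Let $J$ be stationary and reversible. For all real $f\in L^2(p_+)$ and $g\in L^2(p_-)$ there is a function $\sigma$ with $|\sigma|\le\|f\|_+\|g\|_-/\pi$ such that, for $0<t<\infty$,
$$E\big[r^+(J(0))f(J(0))\,g(J(B));\,B\in dt\big]=\Big(\int_0^\infty e^{-st}\sigma(s)\,ds\Big)dt .$$
In particular, a busy period whose initial phase has distribution $f\,dp_+$ has a density $b$ with real spectrum, and
$$|b^{(n)}(t)|\le \frac{n!\,\|f\|_+\|1\|_-}{\pi\,t^{n+1}},\qquad n=0,1,\ldots$$
\end{Theorem}

\begin{Corollary}\label{cor1}
Consider a stable on-off queue with arbitrary peak rates satisfying $\sum_i r_i>c$. Assume that all silence and activity periods have finite means and bounded completely monotone densities. Then a typical busy period of the stationary queue has density $\int_0^\infty e^{-st}\sigma(s)\,ds$ with $\sigma$ bounded.
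\end{Corollary}

We prepare the proof with two lemmas. Suppose first that $\I$ is finite, that $J$ has generator $T$, and that all rates $r_i=r(i)$ are non-zero. Let $R=\operatorname{diag}(r_i)$. We split matrices into blocks according to the sets $\I_+$ and $\I_-$ of filling and draining phases, and put
$$\Psi_{ij}(\theta)=E_i[e^{-\theta B};J(B)=j]\quad(i\in\I_+,\ j\in\I_-),\qquad M(\theta)=R^{-1}(T-\theta).$$
The Wiener-Hopf factorization \cite{BRW,Rogers} states that for $\theta>0$
\begin{equation}\label{eq:WH}
M(\theta)\binom{\Psi(\theta)}{I}=\binom{\Psi(\theta)}{I}G(\theta),\qquad
G(\theta)=|R_-|^{-1}\big(\theta-T_{--}-T_{-+}\Psi(\theta)\big).
\end{equation}
Moreover, the eigenvalues of $G(\theta)$ have positive real parts, and the other $|\I_+|$ eigenvalues of $M(\theta)$ have negative real parts.

\begin{Lemma}\label{lem1}
If $T$ is reversible, then $\Psi$ extends analytically to $\Omega$, and $\|\Psi(\theta)g\|_+\le\|g\|_-$ for all $\theta\in\Omega$ and all $g$.
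\end{Lemma}

\begin{proof}
Put $\langle u,v\rangle=\sum_ip_iu_i\bar v_i$ and $[u,v]=\langle Ru,v\rangle$, so that $[u,u]=\|u\|_+^2-\|u\|_-^2$. Let $L(\theta)=\theta^{-1/2}M(\theta)$. Reversibility makes $\langle Tu,u\rangle$ real and non-positive, and $\Re\theta^{\pm1/2}>0$ on $\Omega$. Hence
\begin{equation}\label{eq:diss}
\Re[Lu,u]=\Re(\theta^{-1/2})\langle Tu,u\rangle-\Re(\theta^{1/2})\langle u,u\rangle<0,\qquad u\ne0 .
\end{equation}
Thus $L(\theta)$ has no eigenvalue on the imaginary axis, and its spectral projection for the right half-plane is analytic on $\Omega$. The range $V(\theta)$ has constant dimension. By \eqref{eq:WH}, this dimension is $|\I_-|$, and $V(\theta)$ is the graph of $\Psi(\theta)$ for $\theta>0$.

Take $0\ne u\in V(\theta)$ and put $u(x)=e^{-xL}u$. By \eqref{eq:diss} the function $[u(x),u(x)]$ is strictly increasing, and it tends to $0$ as $x\to\infty$. Therefore $[u,u]<0$, that is, $\|u\|_+<\|u\|_-$. So for every $\theta\in\Omega$ the space $V(\theta)$ is the graph of a contraction from $L^2(p_-)$ to $L^2(p_+)$. This contraction is analytic in $\theta$, because $V(\theta)$ locally has an analytic basis.
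\end{proof}

The second lemma allows us to pass to general state spaces. Fix $\theta>0$ and $K<\infty$. Let $\rho\in L^1_{\rm loc}[0,\infty)$ and let $\varphi,\chi$ be Borel functions bounded in modulus by $K$. Put $x(t)=\int_0^t\rho(u)\,du$, $e(s)=\inf\{t>s:x(t)\le x(s)\}$ and
$$\Phi(\rho,\varphi,\chi)=\int_0^1\rho^+(s)\varphi(s)\,\chi(e(s))\exp\{-\theta(e(s)-s)\}\,ds,$$
where the integrand is zero if $e(s)=\infty$.

\begin{Lemma}\label{lem2}
The functional $\Phi$ is continuous with respect to convergence of $(\rho,\varphi,\chi)$ in $L^1_{\rm loc}$.
\end{Lemma}

\begin{proof}
For $H>1$ the points with $e(s)>H$ contribute at most $K^2e^{-\theta(H-1)}\int_0^1|\rho|$. So it suffices to consider the part $\Phi_H$ of the integral where $e(s)\le H$. We use the area formula
$$\int_0^H|\rho(t)|h(t)\,dt=\int_{\mathbb R}\ \sum_{t\le H:\,x(t)=y}h(t)\,dy .$$
It shows that for almost every $y$ the equation $x(t)=y$ has finitely many solutions $t_1<\dots<t_{n(y)}$ in $[0,H]$, and that $x'=\rho\ne0$ at each of them. These solutions are alternately up-crossings and down-crossings. Hence
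\begin{equation}\label{eq:levels}
\Phi_H=\int_{\mathbb R}\sum_k\varphi(t_k)\chi(t_{k+1})e^{-\theta(t_{k+1}-t_k)}\,dy,
\end{equation}
where the sum runs over the up-crossings $t_k\le1$ with $k<n(y)$. Replacing $\varphi,\chi$ by other functions $\tilde\varphi,\tilde\chi$ bounded by $K$ thus changes $\Phi_H$ by at most
$$K\int_0^H|\rho|\,\big(|\varphi-\tilde\varphi|+|\chi-\tilde\chi|\big)\,dt .$$
This bound is continuous in $(\rho,\varphi,\chi)$, and at a given triple it can be made arbitrarily small with continuous $\tilde\varphi,\tilde\chi$. We may therefore assume that $\varphi,\chi$ are fixed and continuous, and that only $\rho_m\to\rho$ varies.

Then $x_m\to x$ uniformly on $[0,H]$. For almost every $y$ and large $m$, the path $x_m$ crosses $y$ near each $t_k$, so $\liminf_m n_m(y)\ge n(y)$. Also $\int n_m=\int_0^H|\rho_m|\to\int n$. These two facts give $n_m\to n$ in $L^1$. Thus any subsequence has a further subsequence along which, for almost every $y$, eventually $n_m(y)=n(y)$. Along it the crossings of $x_m$ converge one by one to those of $x$ and have the same directions. So the integrands in \eqref{eq:levels} converge almost everywhere. They are bounded by $K^2n_m$, which converges in $L^1$, and the lemma follows.
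\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
For $\theta>0$ put $F(\theta)=E[r^+(J(0))f(J(0))g(J(B))e^{-\theta B}]$. We first show that
\begin{equation}\label{eq:claim}
F\text{ extends analytically to }\Omega,\text{ with }|F|\le\|f\|_+\|g\|_- .
\end{equation}
For finite chains with non-zero rates this is Lemma \ref{lem1}. In general, assume first that $f$ and $g$ are bounded. Stationarity gives $F(\theta)=E\,\Phi(r(J),f(J),g(J))$.

Take increasing finite partitions which generate the Borel sets of $\I$, and let $\Pi_n$ be the corresponding conditional expectations under $p$. The operator $T_{n,\varepsilon}=\Pi_n(P_\varepsilon-I)\Pi_n/\varepsilon$ generates a reversible chain on the cells of positive measure. If $n\to\infty$ and then $\varepsilon\to0$, the operators $\exp(tT_{n,\varepsilon})\Pi_n$ converge to $P_t$ strongly in $L^2(p)$, uniformly for bounded $t$. As $L^2(p)$ is separable, we can choose a diagonal sequence $P^n_t$ with the same property. Let $J_n$ be the corresponding stationary chains. Put $f_n=\Pi_nf$ and $g_n=\Pi_ng$, and obtain $r_n$ from $\Pi_nr$ by replacing zero values with $1/n$. Then $(r_n,f_n,g_n)\to(r,f,g)$ in $L^1(p)$.

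Let $h$ be a vector-valued function which is constant on the cells of one of the partitions. By strong convergence, the finite-dimensional distributions of $h(J_n)$ converge to those of $h(J)$. Furthermore,
$$E|h(J_n(t+u))-h(J_n(t))|^2=2\langle h,h-P^n_uh\rangle\to2\langle h,h-P_uh\rangle$$
uniformly for bounded $u$, and the limit tends to $0$ with $u$. Hence the paths are approximated in mean, uniformly for large $n$, by their samples on a fine grid. It follows that $h(J_n)\to h(J)$ in distribution in $L^1_{\rm loc}$. By stationarity, an error in $L^1(p)$ causes the same mean error per unit of time in the paths. Taking $h=\Pi_m(r,f,g)$ and letting $m\to\infty$, we conclude that $(r_n,f_n,g_n)(J_n)\to(r,f,g)(J)$ in distribution in $L^1_{\rm loc}$.

The variables $\int_0^1|r_n(J_n(s))|\,ds$ are uniformly integrable. So, by Lemma \ref{lem2}, the transforms $F_n(\theta)$ of the finite models converge to $F(\theta)$ for each $\theta>0$. They satisfy \eqref{eq:claim}, with bounds that converge to $\|f\|_+\|g\|_-$. Vitali's theorem now gives \eqref{eq:claim} for $F$.

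For unbounded $f,g$, apply this to truncations of $|f|,|g|$. Monotone convergence gives $E[r^+(J(0))|f(J(0))g(J(B))|;B<\infty]\le\|f\|_+\|g\|_-$. Then \eqref{eq:claim} follows by truncation, dominated convergence and Vitali's theorem.

By Fatou's theorem the boundary value
\begin{equation}\label{eq:sigma}
\sigma(s)=-\pi^{-1}\Im F(-s+\ii0)
\end{equation}
exists for almost every $s>0$, and it obeys the required bound. Write Cauchy's formula for $F'$ on a keyhole contour around the negative half-line. Since $F$ is bounded and $F(\bar\theta)=\overline{F(\theta)}$, in the limit we obtain
$$-F'(\theta)=\int_0^\infty\frac{\sigma(s)}{(s+\theta)^2}\,ds=\int_0^\infty te^{-\theta t}\int_0^\infty e^{-st}\sigma(s)\,ds\,dt,\qquad\theta>0 .$$
Uniqueness of Laplace transforms gives the representation. The last assertion follows by taking $g=1$ and differentiating under the integral.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
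Write the silence and activity densities of a source as $\int\xi e^{-\xi x}m_0(d\xi)$ and $\int\xi e^{-\xi x}m_1(d\xi)$. The source is then a Markov process on $\{0,1\}\times(0,\infty)$ which jumps from $(k,\xi)$ to $(1-k,d\xi')$ at rate $\xi\,m_{1-k}(d\xi')$. It is reversible with respect to the finite measure $\xi^{-1}m_k(d\xi)$. So the vector $J$ of all sources is reversible. Its total jump rate $q$ belongs to $L^2(p)$, because boundedness of the densities means that $\int\xi\,m_k(d\xi)<\infty$.

Busy periods start only at jumps of $J$, and jumps into $di$ have intensity $q(i)p(di)$. Hence the initial phase of a typical busy period has distribution $f\,dp_+$ with $f\le{\rm const}\cdot q/r$. Since $r$ takes finitely many values, $f\in L^2(p_+)$. It remains to use the strong Markov property and Theorem \ref{thm1}.
\end{proof}

\subsection{Complete monotonicity and reversibility}

In this subsection $\I=\{1,\dots,N\}$, the generator $T$ is irreducible, and all rates are non-zero. Let $\psi_{ij}$ be the density with Laplace transform $\Psi_{ij}$, and define
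$$\beta(t)=\sum_{j\in\I_-}\frac1{|r_j|}\sum_{i\in\I_+}T_{ji}\,\psi_{ij}(t).$$
Thus $\beta$ counts the busy periods which are started by a jump out of a draining phase and end in that same phase.

\begin{Theorem}\label{thm2}
The following conditions are equivalent.
\begin{itemize}
\item[(a)] The chain $J$ is reversible.
\item[(b)] For all stable rates, the busy period started in any filling phase has a density with real spectrum.
\item[(c)] For all stable rates, $\beta$ is completely monotone.
\end{itemize}
If they hold and $z_1(s),\dots,z_N(s)$ are the eigenvalues of $R^{-1}(T+s)$, then
\begin{equation}\label{eq:beta}
\beta(t)=\frac1{2\pi}\int_0^\infty e^{-st}\sum_{l=1}^N|\Im z_l(s)|\,ds .
\end{equation}
\end{Theorem}

If only one draining phase $j$ can jump to a filling phase, then $\beta$ is a constant multiple of the density of $B$ on the event $\{J(B)=j\}$. This gives the following result, which allows dependent sources.

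\begin{Corollary}\label{cor2}
Consider a stable queue driven by a finite reversible chain, in which the filling phases can be entered from just one draining phase $j$. A busy period conditioned to end in $j$ has a completely monotone density. If $j$ is the only draining phase, then the busy period itself has a completely monotone density and is DFR.
\end{Corollary}

The converse part of Theorem \ref{thm2} rests on two lemmas. The first recovers the characteristic polynomial of $T-D$ from the busy periods at all capacities. We write $\hat\beta$ for the Laplace transform of $\beta$.

\begin{Lemma}\label{lem3}
Let $D=\operatorname{diag}(d_i)$ have distinct real entries, and let $\beta_c$ correspond to the rates $d_i-c$. For large $\theta>0$,
\begin{equation}\label{eq:det}
\det(\theta-T+D)=\prod_i(\theta-T_{ii}+d_i)\ \exp\int_{\min d_i}^{\max d_i}\hat\beta_c^{\,\prime}(\theta+c)\,dc .
\end{equation}
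\end{Lemma}

\begin{proof}
Divide the determinant by the product and use $-\log\det(I-A)=\sum_n\tr A^n/n$. Minus the logarithm of the quotient equals
\begin{equation}\label{eq:loops}
\sum_{n\ge2}\frac1n\sum_{i_1,\dots,i_n}T_{i_1i_2}\cdots T_{i_ni_1}\int_{(0,\infty)^n}e^{\sum_lT_{i_li_l}u_l}\,e^{-(\theta+c)t}\,du .
\end{equation}
Here cyclically adjacent indices are different, $t=\sum_lu_l$ and $c=\sum_ld_{i_l}u_l/t$.

Consider the sums $\sum_{l\le m}(d_{i_l}-c)u_l$ for $1\le m\le n$, the last of which is zero. If two of them agree, then $\sum_{l\in A,\,l'\notin A}(d_{i_l}-d_{i_{l'}})u_lu_{l'}=0$ for a proper block $A$ of indices. This polynomial is non-zero, so the sums are distinct for almost every $u$. Then exactly one of the $n$ cyclic shifts of $(i_l,u_l)_{l\le n}$, the one starting after the minimum, makes the first $n-1$ sums positive. The terms of \eqref{eq:loops} are invariant under shifts. We may therefore drop the factor $1/n$ and keep only such sequences.

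These sequences are the paths of busy periods for the rates $d_i-c$ which start in $i_1$ and end in $i_n$ at time $t$. We change the variable $u_n$ to $c$, using
$$u_n=\frac{\sum_{l<n}(d_{i_l}-c)u_l}{c-d_{i_n}},\qquad\Big|\frac{\partial u_n}{\partial c}\Big|=\frac t{c-d_{i_n}} .$$
For fixed $c$, such a path has probability $T_{i_1i_2}\cdots T_{i_{n-1}i_n}e^{\sum_{l\le n}T_{i_li_l}u_l}du_1\cdots du_{n-1}$ under $P_{i_1}$. The remaining factor $T_{i_ni_1}/(c-d_{i_n})$ is the weight in the definition of $\beta_c$. Hence \eqref{eq:loops} equals $\iint te^{-(\theta+c)t}\beta_c(t)\,dt\,dc$, which gives \eqref{eq:det}.
\end{proof}

\begin{Lemma}\label{lem4}
If $T-D$ has only real eigenvalues for every real diagonal $D$, then $T$ is reversible.
\end{Lemma}

\begin{proof}
We begin with G\r{a}rding's argument \cite{Garding}. Let $A$ and $C$ be real diagonal matrices with $C>0$. For $s>0$ the polynomial $\zeta\mapsto\det(\ii s+A+\zeta C-T)$ has no real zero. For large $s$ its zeros are $-\ii s/C_{ll}+O(1)$. By continuity they lie in the lower half-plane for all $s>0$, and in its closure for $s=0$. Taking $\zeta=\ii$ we see that $\det(W-T)\ne0$ whenever $W=\operatorname{diag}(w_l)$ and all $\Im w_l>0$.

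Chains with two states are reversible, so let $N\ge3$. Pick any three states and call them $1,2,3$. Let $S$ be the generator of the chain watched on these states, which is a Schur complement of $T$. Put $w_l=0$ for $l>3$ and $w_3=S_{33}+y$, where $y\ne0$ is real. Then $\det(W-T)$ is a non-zero constant multiple of
$$(w_1-a_1)(w_2-a_2)-\kappa,\qquad\kappa=\Big(S_{12}+\frac{S_{13}S_{32}}y\Big)\Big(S_{21}+\frac{S_{23}S_{31}}y\Big),$$
with real $a_1,a_2$. By Hurwitz's theorem this polynomial has no zero with $\Im w_1,\Im w_2>0$. Thus $\kappa\ge0$, since otherwise $w_l=a_l+\ii\sqrt{-\kappa}$ would be such a zero.

The polynomial $y^2\kappa$ is therefore non-negative on the real line. Its discriminant is $(S_{12}S_{23}S_{31}-S_{13}S_{32}S_{21})^2$, which must then vanish. By Kolmogorov's criterion $S$ is reversible, and its stationary distribution is proportional to $(p_1,p_2,p_3)$.

Let $\Gamma_{ij}$ be the mean time spent in $j$ before hitting $3$, starting from $i$. For $i,j\in\{1,2\}$ it is the same for $T$ and for $S$, so $p_1\Gamma_{12}=p_2\Gamma_{21}$. As the states $1,2$ were arbitrary, $p_i\Gamma_{ij}=p_j\Gamma_{ji}$ for all $i,j\ne3$. But $\Gamma$ is the inverse of $-T$ with state $3$ deleted. Hence $p_iT_{ij}=p_jT_{ji}$ for $i,j\ne3$. The state $3$ was arbitrary too, so $T$ is reversible.
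\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Taking the trace in \eqref{eq:WH} gives
\begin{equation}\label{eq:trace}
\hat\beta(\theta)=\sum_{j\in\I_-}\frac{\theta-T_{jj}}{|r_j|}-\tr G(\theta).
\end{equation}

Assume (a). Then (b) follows from Theorem \ref{thm1}. Let $\Im\theta>0$ and $M(\theta)u=zu$ with $u\ne0$. In the notation of Lemma \ref{lem1},
$$z[u,u]=\langle Tu,u\rangle-\theta\langle u,u\rangle .$$
So $\Im z$ has the sign of $-[u,u]$, and by \eqref{eq:diss} so does $\Re(\theta^{-1/2}z)$. Since $G(\theta)$ represents the restriction of $M(\theta)$ to $V(\theta)$, its eigenvalues are exactly those of $M(\theta)$ in the upper half-plane. Letting $\theta\to-s$ in \eqref{eq:trace} we get
$$-\Im\hat\beta(-s+\ii0)=\sum_l(\Im z_l(s))^+=\frac12\sum_l|\Im z_l(s)|,$$
because $M(-s)$ is a real matrix. Now $\hat\beta$ is a real linear combination of entries of $\Psi$, so \eqref{eq:sigma} gives \eqref{eq:beta} and (c).

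Conversely, assume (b) or (c). Fix $D$ as in Lemma \ref{lem3}, and let $c\in(\min d_i,\max d_i)$ differ from all $d_i$ and from $\sum_ip_id_i$.

{\it Step 1: $\hat\beta_c$ extends analytically to $\Omega$.} Changing the signs of all rates replaces $M$ by $-M$. The new matrix $\tilde G$ thus satisfies $\tr G-\tr\tilde G=\tr M$, and \eqref{eq:trace} shows that $\hat\beta_c$ is unchanged. One of the two rate vectors is stable, and we work with that one. Under (c) the claim is then immediate.

Under (b) the vector $u(\theta)=\binom{\Psi(\theta)\mathbf1}{\mathbf1}$ extends to $\Omega$. Indeed, the transform of a density $b$ with real spectrum is
$$\int_0^1e^{-\theta t}b(t)\,dt+\int\frac{e^{-(s+\theta)}}{s+\theta}\,m(ds).$$
By \eqref{eq:WH}, $G^k\mathbf1$ is the lower block of $M^ku$, so it extends as well. With $n=|\I_-|$ we have
$$G\cdot(\mathbf1,G\mathbf1,\dots,G^{n-1}\mathbf1)=(G\mathbf1,\dots,G^n\mathbf1).$$
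As $\theta\to\infty$, $G/\theta$ tends to the diagonal matrix $|R_-|^{-1}$, whose entries are distinct. By Vandermonde's formula, the matrix $(\mathbf1,\dots,G^{n-1}\mathbf1)$ is invertible for large $\theta$. Hence $\tr G$ extends meromorphically to $\Omega$.

Let $\zeta_1,\dots,\zeta_N$ be the eigenvalues of $M(\theta)$. For $\theta>0$, $\tr G$ is a zero of $w\mapsto\prod_{A\subset\I}(w-\sum_{l\in A}\zeta_l)$. This is a monic polynomial whose coefficients are polynomials in $\theta$, so the relation persists under continuation. Therefore the extension has no poles. Under either assumption, and for either sign of the rates, $\tr G(\theta)$ is at every $\theta\in\Omega$ a sum of some of the $\zeta_l$.

{\it Step 2: $\hat\beta_c$ is bounded on compact subsets of $\Omega$, uniformly in $c$.} We use the rates $d_i-c$. Let $\mathcal K\subset\Omega$ be compact and connected, with $1\in\mathcal K$. By Step 1 and \eqref{eq:trace}, only values of $c$ near some $d_i$ need attention.

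The $\zeta_l$ are the zeros of $z\mapsto\det(\theta-T+z(D-c))$. At $c=d_i$ this polynomial has degree $N-1$, with leading coefficient $(\theta-T_{ii})\prod_{l\ne i}(d_l-d_i)$, which does not vanish on $\mathcal K$. So, as $c\to d_i$, all zeros but one stay bounded, uniformly on $\mathcal K$. Their total sum is $\tr M$, hence the large zero equals $(\theta-T_{ii})/(c-d_i)+O(1)$. Now \eqref{eq:trace} gives
$$\hat\beta_c(\theta)=\epsilon\,\frac{\theta-T_{ii}}{c-d_i}+O(1),\qquad\epsilon\in\{-1,0,1\}.$$
For $c$ close to $d_i$, continuity in $\theta$ makes $\epsilon$ constant on $\mathcal K$. At $\theta=1$ the large zero is an eigenvalue of $G$ exactly when $c>d_i$, that is, when $i\in\I_-$. Thus $\epsilon=0$.

{\it Step 3.} By Step 2 and Cauchy's estimates, the integral in \eqref{eq:det} is analytic on $\mathbb C\setminus(-\infty,-\min d_i]$. So \eqref{eq:det} holds on this set, and $\det(\theta-T+D)\ne0$ for non-real $\theta$. Hence $T-D$ has real eigenvalues. By continuity this remains true when the $d_i$ are not distinct, and Lemma \ref{lem4} gives (a).
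\end{proof}

\subsection{On-off sources}

Consider the Anick-Mitra-Sondhi model with peak rate $1$, silence periods of mean $1/\lambda$ and activity periods of mean $1/\mu$. Let the capacity $c\in(0,N)$ be a non-integer and put $k=\lfloor c\rfloor$. The phase is the number of active sources, and each busy period starts with a jump from $k$ to $k+1$.

\begin{Proposition}\label{prop1}
(i) Put $a=c\mu+(N-c)\lambda$ and $v_m=(c-m)(N-c-m)$. The busy periods which end with $k$ active sources have the completely monotone density
$$\psi_{k+1,k}(t)=\frac{c-k}{(N-k)\lambda}\,\frac{e^{-at}}t\sum_{0\le m<\min(c,N-c)}(N-2m)\sqrt{\frac{\lambda\mu}{v_m}}\;I_1\big(2t\sqrt{\lambda\mu v_m}\big),$$
where $I_1$ is the modified Bessel function.

(ii) If $c>1$, then for all sufficiently small $\lambda$ the full busy period is not DFR.
\end{Proposition}

\begin{proof}
(i) Put $y=z+\mu-\lambda$ and $\kappa=c-N/2$. By \cite{AMS}, the eigenvalues of $T-zR$ are
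$$-a+\kappa y+(N/2-m)\sqrt{y^2+4\lambda\mu},\qquad m=0,\dots,N.$$
The numbers $z_l(s)$ are the values of $z$ for which one of these equals $-s$. The index $m=N/2$, if present, gives a real root. For $h=N/2-m>0$, the indices $m$ and $N-m$ together give
$$v_my^2+2\kappa(a-s)y+4\lambda\mu h^2-(a-s)^2=0,$$
where we used $v_m=h^2-\kappa^2$. The roots are non-real only when $(a-s)^2<4\lambda\mu v_m$, and then $|\Im y|=(h/v_m)\sqrt{4\lambda\mu v_m-(a-s)^2}$. Now use \eqref{eq:beta}, the identity $\int_{-b}^be^{-wt}\sqrt{b^2-w^2}\,dw=\pi bI_1(bt)/t$, and $\beta=(N-k)\lambda\,\psi_{k+1,k}/(c-k)$.

(ii) Take $\mu=1$, $n=k+1\ge2$ and $\delta=n-c\in(0,1)$. The tail of $B$ differs by at most $N\lambda t$ from its value at $\lambda=0$, and limits of log-convex functions are log-convex. So it suffices to treat $\lambda=0$. Then $X$ is concave, and $B>t$ exactly when $\sum_{l\le n}(t-E_l)^+<\delta t$, where the $E_l$ are independent standard exponential variables. Therefore
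$$P(B>t)=e^{-nt}\Big(1+\sum_{m=1}^n\binom nm\int_0^{\delta t}\frac{e^yy^{m-1}}{(m-1)!}\,dy\Big).$$
The second derivative of its logarithm at $0$ is $\delta^2\big(n+\binom n2-n^2\big)=-\delta^2\binom n2<0$.
\end{proof}

We turn to the setting of \cite{Palmowski}: a stable queue with $c=1$, peak rates $r_i>1$, exponential silences with parameters $\lambda_i$, and activity periods with Laplace transforms $\alpha_i$. Let $\hat b_i$ be the transform of a busy period started by source $i$. Let $p_0(t)$ be the probability that the buffer is empty at time $t$, given that it is empty and all sources are silent at time $0$.

For a probability measure $\nu$ on $[0,\infty)$ put $1/F_\nu(\theta)=\int(\theta+s)^{-1}\nu(ds)$. The free convolution $\nu=\nu_1\boxplus\dots\boxplus\nu_N$ is characterized by $F_\nu^{-1}(z)-z=\sum_i(F_{\nu_i}^{-1}(z)-z)$ for large $z>0$; see \cite{BV93}.

\begin{Theorem}\label{thm3}
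In this setting, assume that each source, when it feeds the buffer alone, produces a busy period with a completely monotone density. Then the busy period started by any source in the full queue has a completely monotone density. Moreover,
$$p_0(t)=\int e^{-st}\,(\nu_1\boxplus\dots\boxplus\nu_N)(ds),$$
where $\nu_i$ is the probability measure which represents $p_0$ for source $i$ alone.
\end{Theorem}

\begin{proof}
Put $g_i=\lambda_i(1-\hat b_i)$ and $\omega_i=\theta+\sum_{j\ne i}g_j$. The equation of \cite[Thm. 5.2]{BD} reads
$$g_i=\lambda_i\big(1-\alpha_i(r_i\omega_i+(r_i-1)g_i)\big).$$
For given $\omega_i>0$ the right side is concave in $g_i$ and positive at $0$, so the non-negative solution is unique. If $h_i$ denotes the function $g_i$ for source $i$ alone, we obtain
\begin{equation}\label{eq:sub}
g_i=h_i(\omega_i)=h_i\Big(\theta+\sum_{j\ne i}g_j\Big).
\end{equation}
Write this system as $g=\Lambda(g)$. For $\theta>0$ the map $\Lambda$ is increasing and concave, and $\Lambda(0)>0$. Its iterates from $0$ increase to a fixed point $g^*\le g$. Let $\gamma\le1$ be the largest number with $\gamma g\le g^*$. Then $g^*\ge\Lambda(\gamma g)\ge\gamma g+(1-\gamma)\Lambda(0)$, so $\gamma=1$ and $g^*=g$.

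We use the following facts from \cite[Ch. 6 and 7]{SSV}. A distribution on $(0,\infty)$ with transform $\hat b$ has a completely monotone density if and only if $1-\hat b$ is a complete Bernstein function. Such functions are closed under sums, composition and pointwise limits, and their reciprocals are Stieltjes functions. Thus the iterates and their limits $g_i$ are complete Bernstein functions, which proves the first assertion.

By regeneration, $p_0$ has Laplace transform $1/z$, where $z=\theta+\sum_ig_i$. As $z/\theta\to1$ at infinity, $z=F_\nu(\theta)$ for a probability measure $\nu$. Likewise $F_{\nu_i}(\omega)=\omega+h_i(\omega)$. By \eqref{eq:sub}, $F_{\nu_i}(\omega_i)=z$. Hence $\sum_i(F_{\nu_i}^{-1}(z)-z)=-\sum_ig_i=F_\nu^{-1}(z)-z$.
\end{proof}

The iteration follows \cite{Keilson78,Palmowski}. The system \eqref{eq:sub} is the subordination system of free probability in the form of \cite{BB}; see \cite{Kuznetsov} for a related link between subordinators and free convolution.

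The assumption of Theorem \ref{thm3} holds for completely monotone activity densities, by \cite{Palmowski} with $N=1$. It is strictly weaker, because of the phenomenon found in \cite{BV95}. Take a source with peak rate $2$, $\lambda=1/2$ and activity density $e^{-x}(19+x)/20$, whose failure rate is strictly increasing. The function $W=1+2\theta+\lambda(1-\hat b)$ satisfies
$$2\theta+\frac32=W+\frac A W+\frac C{W^2},\qquad A=\frac{19}{40},\quad C=\frac1{40}.$$
Since $A^3>27C^2$, all critical points of the right side are real. So the branch $W\sim2\theta$ continues to the upper half-plane. It cannot be real there, hence $\Im W>0$. The Nevanlinna representation gives $\hat b=3+4\theta-2W=\int(\theta+s)^{-1}m(ds)$ with $m\ge0$. The measure $m$ lives on $[0,\infty)$, because $\hat b$ is real and analytic on $(0,\infty)$. Thus this source has a completely monotone busy period density.

\subsection{First passage times}

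The time needed to empty the buffer has real spectrum once the slowest direct descent is over.

\begin{Proposition}\label{prop2}
Let $J$ be a finite reversible chain with non-zero rates and $\I_-\ne\emptyset$, and put $r_*=\min_{j\in\I_-}|r_j|$. For any initial phase, the first passage time from level $x>0$ to $0$ has on $(x/r_*,\infty)$ a density $\int_0^\infty e^{-st}\sigma_x(s)\,ds$, where $|\sigma_x(s)|\le C_xe^{sx/r_*}$.
\end{Proposition}

\begin{proof}
The transform $U(\theta)$ of this time is an entry of $\binom\Psi Ie^{-xG}\mathbf1$; see \cite{BRW}. By Lemma \ref{lem1} it is analytic on $\Omega$, where $G(\theta)=\theta|R_-|^{-1}+O(1)$. Hence $|U(\theta)|\le C_x\max(1,e^{-x\Re\theta/r_*})$. The integrated distribution function is the Bromwich integral of $e^{\theta t}U(\theta)/\theta^2$. For $t>x/r_*$ our bound allows us to move the contour to a loop around the negative half-line and to differentiate twice in $t$. Shrinking the loop gives the claim, with $\sigma_x(s)=-\pi^{-1}\Im U(-s+\ii0)$.
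\end{proof}

For the overflow time $\tau(x)=\inf\{t\ge0:Q(t)>x\}$, the IFR property stated in \cite[Thm. 2]{Palmowski} fails already for one exponential source.

\begin{Proposition}\label{prop3}
Consider one source with peak rate $2$ and exponential silence and activity periods with parameters $\lambda<\mu$. Let $c=1$, and start with an empty buffer and a silent source. If $0<\mu x\le3/2$, then $\tau(x)$ is not IFR.
\end{Proposition}

\begin{proof}
Put $m=\mu x$ and let $u\downarrow0$. If $\tau(x)\le x+u$, then the total silence before $\tau(x)$ is at most $u$. So paths with three or more silences contribute $O(u^3)$ to this event. Paths with one silence contribute $e^{-m}(1-e^{-\lambda u})$.

The remaining paths consist of a silence $w_1$, an activity $y<x$, a silence $w_2$ and a final activity which reaches $x$. For them $\tau(x)=x+w_1+w_2+\min(y,w_2)$. They contribute the density $\lambda^2\mu e^{-m}(1+O(u))$ on a set of volume $xu^2/4+O(u^3)$. Altogether,
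$$-\log P(\tau(x)>x+u)=\lambda e^{-m}u+\frac{\lambda^2e^{-m}}2\Big(e^{-m}-1+\frac m2\Big)u^2+O(u^3).$$
The bracket is convex in $m$, zero at $0$ and negative at $3/2$. It is therefore negative on $(0,3/2]$, and the left side is not convex in $u$.
\end{proof}

\end{document}
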